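# A Parameter-Free Branch-and-Bound Method for the Set of All Global Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** The black box method of Madsen and Zertchaninov converges to the set of global minimizers of a smooth function on a box in $\mathbb R^n$ if there are finitely many stationary points, the local search is stable, and a tolerance is small enough. We give a method which needs none of these conditions and converges in the Hausdorff distance for every Hölder continuous function. We also bound its number of evaluations, asymptotically for each fixed function, in terms of the smoothness $s$, the order of growth $q$ away from the minimizers, and the dimension $m$ of the set of minimizers ($s,q$ rational, with $q\ge s$ or $q>1$). The method is told none of these numbers. Matching lower bounds, valid for randomized methods which know them, are proved for $q\ge s$ with $m<n$, for $2\le q<s$ with $m=0$, and for even $q<s$ with integer $m<n$. No deterministic method attains all these orders uniformly in the function.

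## 1 Introduction

Let $f$ be a continuous function on a box, scaled to be $D=[0,1]^n$, and suppose that $f$ is available only as a black box. We wish to approximate the whole set

$$X^*=\{x\in D\mid f(x)=f^*\},\qquad f^*=\min\{f(x)\mid x\in D\}.\tag{1}$$

Madsen and Zertchaninov [16] combine branch-and-bound with local searches and report the set $SolSet$ of those computed stationary points whose values are within $\mu$ of the best known value. Their Theorem 1 states that $SolSet$ comes within any prescribed Hausdorff distance of $X^*$. It requires that $f$ is twice continuously differentiable with finitely many stationary points, that the local search is stable, and that $\mu$ is small compared with the unknown gap between $f^*$ and the other stationary values. No speed of convergence is given.

If only $f^*$ is wanted, then much is known about cost, and unknown smoothness is a mild obstacle (see Munos [17] and Bartlett, Gabillon and Valko [2]). One may try several guesses and keep the best point, so a wrong guess only wastes evaluations. For $X^*$ the situation is different. A tolerance which is too small loses minimizers, one which is too large admits distant points, and the function values do not tell which of two proposed sets is the better.

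In this paper we remove the conditions of [16], with Hölder continuity in place of differentiability, and determine the speed of convergence. Suppose that $f$ has smoothness $s$, that $f-f^*$ is at least a multiple of the $q$-th power of the distance to $X^*$, and that $X^*$ has dimension at most $m$ (Definition 1). For rational $s$ and $q$, one method without input parameters reaches every sufficiently small Hausdorff error $\epsilon$ in $O(R(\epsilon))$ evaluations, where $R$ is given in Table 1.

| | $m=0$ | $m>0$ |
|---|---|---|
| $1<q<s$ | $\log\log(1/\epsilon)$ | $\epsilon^{-m(q-1)/(s-1)}$ |
| $q=s$ | $\log(1/\epsilon)$ | $\epsilon^{-m}$ |
| $q>s$ | $\epsilon^{-n(q/s-1)}$ | $\epsilon^{-m-n(q/s-1)}$ |

Table 1: The order $R(\epsilon)$

Two further results show the sense in which this is best possible.

(a) No method has a better order for all such functions, even if it is randomized, uses derivatives and knows $s,q,m$. This is proved for $q\ge s$ with $m<n$, for $2\le q<s$ with $m=0$, and for even $q<s$ with integer $m<n$. The remaining cases are left open.

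(b) The meaning of "sufficiently small" has to depend on $f$. For deterministic methods, uniformity in $f$ can cost an arbitrarily large power of $1/\epsilon$.

Only evaluations of $f$ are counted. The constants and the auxiliary computations are large, and no claim of practical efficiency is made.

Section 2 describes the scheme, earlier work, and a version for known parameters. Section 3 presents the new method and its convergence theorem. Section 4 contains the lower bounds, and Section 5 the functions which prove them.

## 2 The general Branch-and-Bound Scheme

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Balls, the distance $d(x,Y)$ and the Hausdorff distance

$$H(Y,Z)=\max\{\max_{y\in Y}d(y,Z),\ \max_{z\in Z}d(z,Y)\}$$

refer to the maximum norm. For $s>0$ we put $\kappa=\lceil s\rceil-1$ and $\sigma=\min\{s,1\}$.

**Definition 1** *Let $s,q>0$, $0\le m\le n$ and $L\ge1$. The class $F(s,q,m,L)$ consists of the functions $f\in C^\kappa(D)$ such that*

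*(a) $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le L\|x-y\|^{s-\kappa}$ for $|\alpha|=\kappa$ and $x,y\in D$;*

*(b) $f(x)-f^*\ge d(x,X^*)^q/L$ for $x\in D$;*

*(c) for $0<\rho\le1$, $X^*$ can be covered by at most $L\rho^{-m}$ balls of radius $\rho$.*

Minimizers may lie on the boundary, and nothing is assumed about other stationary points. The letters $c,C$ denote positive constants which depend only on $n$ and the parameters of the class.

A *method* chooses evaluation points one at a time, using the earlier answers, and maintains a nonempty finite output set. Its *error* is the Hausdorff distance from this set to $X^*$. We let $N(\epsilon,f)$ be the least $N$ such that the error is at most $\epsilon$ whenever $N$ or more evaluations have been made ($\infty$ if there is no such $N$).

The boxes of *level* $l$ are the $2^{ln}$ closed boxes of width $2^{-l}$ into which $D$ is divided by the regular grid. The scheme produces candidate sets $Y_0\supseteq Y_1\supseteq\cdots$ as shown in Figure 1.

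```
Y_0 := D
for j = 0, 1, 2, ... do
    choose a level l_(j+1)
    sample f in the boxes of this level which meet Y_j
    reduce(Y_j) → Y_(j+1)
end
```
Figure 1: Model algorithm

### 2.1 Earlier Versions

In interval methods [13] the reduction discards boxes whose lower bound exceeds the best known value. Du and Kearfott [9] and Wechsung, Schaber and Barton [20] relate the number of surviving boxes to the order of the bounds and the behaviour of $f$ near the minimizers. Our box count in (9) is of this kind, as are those in [17]. Dym [10] observes that a bound needs to be correct only on boxes containing a minimizer. The reductions in these methods need an expression for $f$ or known regularity constants, whereas [16] estimates its bounds from samples.

Several more recent papers approximate sets. Bachoc, Cesari and Gerchinovitz [1] combine bisection and interpolation to enclose a level set. They assume known smoothness of order at most two and measure accuracy in function values. Zheng, Wang, Wang and Ng [21] study near-optimal regions in simulation optimization. Safey El Din, Scholten and Trélat [18] locate all local minimizers of a Morse function by polynomial approximation, with complexity bounds when the regularity parameters are known. We have not found in earlier work the optimal Hausdorff orders of Table 1 for the whole set $X^*$, or a method which attains them without knowing the parameters.

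### 2.2 An Interpolation Version

Given $s$, let $p$ be the least of the numbers $1,2,4,\dots$ with $p\ge s$. On each box of level $l$ let $P_l$ be the polynomial of degree at most $p$ in each variable which interpolates $f$ at the $(p+1)^n$ equally spaced nodes, vertices included. On a common face of two boxes the interpolant is determined by the nodes of that face. Hence $P_l$ is continuous on $D$.

With $h=2^{-l}$ and a constant $A>0$ we put

$$e_l=f-P_l,\qquad E_l(x,y)=A\,h^{s-\sigma}\min\{h,\|x-y\|\}^\sigma .$$

The reduction will rely on the inequality

$$|e_l(x)-e_l(y)|\le E_l(x,y)\qquad\text{for all } l\ge0,\ x,y\in D.\tag{2}$$

A *run* is specified by rational numbers $s>0$, $\beta>0$, $\gamma\ge1$ and positive integers $A,K$. It realizes Figure 1 as follows.

- *Levels:* $l_0=0$, $l_{j+1}=\lfloor\gamma l_j\rfloor+1$, and $h_j=2^{-l_j}$.
- *Sample points:* $f$ is evaluated at all nodes of the boxes of level $l=l_{j+1}$ which meet $Y_j$.
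- *Reduction:*
$$Y_{j+1}=\{x\in Y_j\mid P_l(x)-P_l(y)\le E_l(x,y)\ \text{ for all } y\in Y_j\}.\tag{3}$$
- *Radius:* the run claims that $H(Y_j,X^*)\le r_j$, where $r_j=Kh_j^\beta$.

The set $Y_{j+1}$ is compact, and it is nonempty because it contains the minimizers of $P_l$ on $Y_j$. All these sets are semialgebraic. Therefore the tests and distances needed below can be computed in finitely many exact real operations by quantifier elimination [3].

For distant $y$, (3) is a lower bound test. For nearby $y$ and $s\ge1$ it has the form of Ekeland's inequality [11] and plays the part of the monotonicity test in [16].

**Lemma 1** *If $f$ satisfies (a) of Definition 1, then (2) holds for an integer $A$ depending only on $n,s,L$.*

**Proof:** Let $B$ be a box of level $l$, let $T$ be the Taylor polynomial of degree $\kappa$ at its centre, and put $u=f-T$. For $x,y\in B$,

$$|u(x)|\le Ch^s,\qquad |u(x)-u(y)|\le Ch^{s-\sigma}\|x-y\|^\sigma.\tag{4}$$

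For $s\le1$ this is immediate from (a). For $s>1$ it follows from Taylor's formula for $f$ and its gradient.

Since $p>\kappa$, the interpolant of $u$ is $P_l-T$. By scaling to the unit box, it is bounded by $Ch^s$ and its gradient by $Ch^{s-1}$. Hence it satisfies (4), and so does $e_l=u-(P_l-T)$.

Now let $x,y\in D$. If $\|x-y\|\ge h$, the first bound in (4) gives (2). Otherwise the segment from $x$ to $y$ consists of at most $n+1$ pieces, each lying in one box, and we add the second bound over these pieces. ∎

**Lemma 2** *Let $f$ be continuous and let (2) hold. Then $X^*\subseteq Y_j$ for all $j$, and*

$$f(x)-f^*\le2A\,h_j^{s-\sigma}\min\{h_j,d(x,X^*)\}^\sigma\qquad\text{for } x\in Y_j,\ j\ge1.\tag{5}$$

*In particular $H(Y_j,X^*)\to0$.*

**Proof:** Assume $X^*\subseteq Y_j$ and let $l=l_{j+1}$. For $x\in X^*$ and $y\in Y_j$ we have $P_l(x)-P_l(y)\le f(x)-f(y)+E_l(x,y)\le E_l(x,y)$. Thus $X^*\subseteq Y_{j+1}$.

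If $x\in Y_{j+1}$ and $y$ is a nearest global minimizer, then (2) and (3) give $f(x)-f(y)\le2E_l(x,y)$, which is (5). Finally $f\le f^*+2Ah_j^s$ on $Y_j$, so the last assertion follows by compactness. ∎

Bounding the displacement of minimizers by the Lipschitz constant of a perturbation is a standard device [5, Section 4.4]. It leads below to the exponent $(s-1)/(q-1)$, which is also the local order of the tensor methods of Doikov and Nesterov [8] on uniformly convex functions.

## 3 The New Method

Since the right parameters are unknown, all runs are executed together. We number the countably many runs $1,2,3,\dots$ once and for all. The difficulty is to decide which run to believe. Each false claim will eventually be exposed, but new runs with false claims keep arriving. The method therefore follows a later run only as far as it agrees with all earlier runs which are still standing.

Three known ideas are combined here: time sharing as in Levin's search [15], elimination of refuted hypotheses as in Gold [12], and a comparison rule modelled on that of Lepskii [14]. The algorithm is shown in Figure 2, where $\Gamma_g$ is the set of vertices of the boxes of level $g$.

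```
evaluate f on Γ_1
for k = 1, 2, 3, ... do
    evaluate f at the next point of Γ_2\Γ_1, Γ_3\Γ_2, ...
    find i such that k / 2^(i-1) is an odd integer
    if run i is not rejected then let it make one evaluation
    test runs 1, ..., k
    select → SolSet
end
```
Figure 2: New algorithm

The details are as follows. We let $g$ denote the largest level for which $\Gamma_g$ has been completely evaluated.

- *Proposals.* Run $i\ge1$ proposes its latest completed pair $(Y_j,r_j)$, which we denote $(Y^{(i)},r^{(i)})$. Initially this is $(D,K)$. An additional run $0$, which is never rejected, proposes
$$Y^{(0)}=\{x\in\Gamma_g\mid f(x)\le\min_{\Gamma_g}f+\mu_g\},\qquad \mu_g=2^{-\lfloor\sqrt g\rfloor},\qquad r^{(0)}=1/g.$$
Such a slowly vanishing tolerance is familiar from set estimation (Chernozhukov, Hong and Tamer [7]).

- *Interpolation test.* A run is rejected for good if its inequality (2) fails for some $x,y\in\Gamma_g$ and some $l$ with $p2^l\le2^g$. All values needed for this test are known.

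- *Radius test.* A run is also rejected for good if $H(Y_j,Y_{j'})>r_j$ for two of its completed sets with $j<j'$.

- *Selection.* List the unrejected runs among $0,1,\dots,k$ in increasing order. Let $I$ be the longest initial part of this list such that
$$H(Y^{(i)},Y^{(i')})\le r^{(i)}+r^{(i')}\qquad\text{for all } i,i'\in I.\tag{6}$$
Choose $i^*\in I$ with the smallest radius. Let $SolSet$ be a finite subset of $Y^{(i^*)}$ within Hausdorff distance $r^{(i^*)}$ of it.

We always have $0\in I$. By (6) and the choice of $i^*$,

$$H(SolSet,Y^{(i)})\le3r^{(i)}\qquad\text{for all } i\in I.\tag{7}$$

We turn to the convergence analysis.

**Definition 2** *A run $i\ge1$ is valid for $f$ if (2) holds and $H(Y_j,X^*)\le r_j$ for all $j$.*

**Lemma 3** *Let $f$ be continuous. A valid run is never rejected. Every other run $i\ge 1$ is rejected after finitely many loops.*

**Proof:** A valid run passes the interpolation test. By Lemma 2, $X^*\subseteq Y_{j'}\subseteq Y_j$ for $j<j'$. Hence $H(Y_j,Y_{j'})\le H(Y_j,X^*)\le r_j$, and it passes the radius test.

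If (2) fails for some $l,x,y$, then by continuity it fails for this $l$ at two points of some grid $\Gamma_g$. Since $g\to\infty$, the failure is eventually found.

Suppose finally that (2) holds but $H(Y_j,X^*)>r_j$ for some $j$. If the run were never rejected, it would complete all its steps. Lemma 2 would then give $H(Y_j,Y_{j'})\to H(Y_j,X^*)>r_j$ as $j'\to\infty$, and the radius test would reject it. ∎

**Theorem 1** *The method of Figure 2 has the following properties.*

*(i) Let $f$ be continuous, and assume that for each $x^*\in X^*$ there are $\lambda,\theta>0$ with $f(x)-f^*\le\lambda\|x-x^*\|^\theta$ on $D$. Then $H(SolSet,X^*)\to0$. In particular this holds for every Hölder continuous $f$.*

*(ii) Let $s,q$ be rational, with $q\ge s$ or $q>1$. There is a constant $C=C(n,s,q,m,L)$ such that every $f\in F(s,q,m,L)$ satisfies*

$$\limsup_{\epsilon\to0}\ N(\epsilon,f)/R(\epsilon)\le C .$$

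**Proof:** Consider first run $0$. Since $\min_{\Gamma_g}f+\mu_g\to f^*$, compactness gives $\max\{d(x,X^*)\mid x\in Y^{(0)}\}\to0$.

Let $\epsilon>0$ and choose a finite subset of $X^*$ within Hausdorff distance $\epsilon$ of $X^*$. For each of its points, a nearest $x\in\Gamma_g$ satisfies $f(x)-f^*\le\lambda2^{-\theta g}\le\mu_g$ when $g$ is large, and hence $x\in Y^{(0)}$. So every minimizer is eventually within $\epsilon+2^{-g}$ of $Y^{(0)}$. Thus $H(Y^{(0)},X^*)\to0$, and (7) with $i=0$ proves (i).

From now on let $f\in F(s,q,m,L)$. Then $f$ is Hölder continuous with exponent $\sigma$. For large $g$, every grid point within $2^{-g}$ of $X^*$ therefore has value at most $f^*+\mu_g$ and belongs to $Y^{(0)}$. Consequently $f\le f^*+2\mu_g$ on $Y^{(0)}$, and (b) yields

$$H(Y^{(0)},X^*)\le\max\{2^{-g},(2L\mu_g)^{1/q}\}\le r^{(0)}\qquad\text{for large } g.\tag{8}$$

Next we exhibit a valid run. Take $A$ from Lemma 1, and let $x\in Y_j$, $j\ge1$, and $t=d(x,X^*)$.

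- If $q\ge s$, then (b) and (5) give $t^q\le2ALh_j^s$. We take $\beta=s/q$ and $K=\lceil(2AL)^{1/q}\rceil$.
- If $1<q<s$, they give $t^q\le2ALh_j^{s-1}t$. We take $\beta=(s-1)/(q-1)$ and $K=\lceil(2AL)^{1/(q-1)}\rceil$.

In both cases $t\le r_j$, and also $H(Y_0,X^*)\le1\le r_0$. We take $\gamma=\beta$ if $q<s$ and $m=0$, and $\gamma=1$ otherwise. This run is valid, and its number $i$ depends only on $n,s,q,m,L$.

We now count its evaluations. Put $\rho=\max\{h_j^\beta,h_{j+1}\}\le1$. By (c) and validity, $Y_j$ is covered by at most $L\rho^{-m}$ balls of radius $(K+1)\rho$. Each of them meets at most $((2K+4)\rho/h_{j+1})^n$ boxes of level $l_{j+1}$. Hence the step from $Y_j$ to $Y_{j+1}$ costs at most

$$C\rho^{-m}(\rho/h_{j+1})^n\tag{9}$$

evaluations. For small $\epsilon$ let $J$ be the least index with $4r_J\le\epsilon$, and let $W$ be the total cost of reaching $Y_J$. If $\gamma=1$, then $h_j=2^{-j}$ and $2^J\le2(4K/\epsilon)^{1/\beta}$. There are three cases.

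Case 1: $q>s$. Here $\beta<1$ and $\rho=h_j^\beta$, so (9) is at most $C2^{j(\beta m+n(1-\beta))}$. Summation gives $W\le C\epsilon^{-m-n(q/s-1)}$.

Case 2: $q=s$, or $q<s$ and $m>0$. Here $h_{j+1}\le\rho\le2h_{j+1}$, so (9) is at most $C2^{jm}$. Thus $W\le C\epsilon^{-m/\beta}$ if $m>0$, and $W\le C\log(1/\epsilon)$ if $m=0$.

Case 3: $q<s$ and $m=0$. Here $h_j^\beta/2\le h_{j+1}\le h_j^\beta$, so (9) is bounded. Since $l_j\ge\beta^{j-1}$ for $j\ge1$, we get $W\le CJ\le C\log\log(1/\epsilon)$.

In all cases $W\le CR(\epsilon)$.

It remains to show that the selection does not spoil this bound. By Lemma 3 and (8) there is a number $k_f\ge i$ such that, in every loop $k\ge k_f$, run $i$ is unrejected and each unrejected run $i'\le i$ satisfies $H(Y^{(i')},X^*)\le r^{(i')}$. By the triangle inequality these runs satisfy (6). They form an initial part of the list, so $i\in I$, whatever the later runs propose. Now (7) gives

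$$H(SolSet,X^*)\le4r^{(i)}\qquad\text{for } k\ge k_f .$$

After $k$ loops, run $i$ has made at least $\lfloor k/2^i\rfloor$ evaluations, and the method has made at most $3^n+2k$. The radius $r^{(i)}$ never increases. Therefore

$$N(\epsilon,f)\le3^n+2\max\{k_f,\,2^iW\}.$$

Since $k_f$ is independent of $\epsilon$ and $R(\epsilon)\to\infty$, this proves (ii). ∎

For real $s,q$ with $q\ge s$ or $q>1$, we may apply (ii) with a slightly smaller rational $s$ and a slightly larger rational $q$. This gives $N(\epsilon,f)=O(\epsilon^{-\eta}R(\epsilon))$ for every $\eta>0$.

If $f$ is analytic in a neighbourhood of $D$, then the Łojasiewicz inequality [4, Theorem 6.4] gives (b) for some $q$ and $L$. Taking $m=n$ and $s$ large, we obtain $N(\epsilon,f)=O(\epsilon^{-\eta})$ for every $\eta>0$, however singular $X^*$ may be. If $X^*$ is finite we may take $m=0$ and obtain $O(\log\log(1/\epsilon))$.

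## 4 Complexity results

For functions in $F(s,q,m,L)$ we now allow an evaluation to return all derivatives of order at most $\kappa$, and we allow the method to know the class. A randomized method is a deterministic method which depends measurably on a random seed.

### 4.1 Lower Bounds

Theorem 1 is a statement about each fixed function. A matching lower bound must therefore exhibit one function which is difficult at infinitely many accuracies.

**Theorem 2** *Assume one of the following:*

*(A) $q\ge s$ and $0\le m<n$;*

*(B) $2\le q<s$ and $m=0$;*

*(C) $q<s$, $q$ is an even integer, and $m\in\{1,\dots,n-1\}$.*

*Then there are $L$ and $c>0$ such that for every randomized method there is an $f\in F(s,q,m,L)$ for which, with probability at least $1/2$,*

$$\limsup_{\epsilon\to0}\ N(\epsilon,f)/R(\epsilon)\ge c .$$

**Proof:** Subsections 5.1–5.3 construct, in the three cases, a random function in a fixed class $F(s,q,m,L)$ and numbers $\epsilon_j\to0$ with the following property for infinitely many $j$.

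(P) Every deterministic method has error at most $\epsilon_j$ after $\lfloor cR(\epsilon_j)\rfloor$ evaluations with probability at most $1/2$.

Draw the seed independently of $f$. For each such $j$, the event $N(\epsilon_j,f)\ge cR(\epsilon_j)$ has probability at least $1/2$. Hence infinitely many of these events occur with probability at least $1/2$. By Fubini's theorem the same is true for some fixed $f$. ∎

### 4.2 Comparison with Stronger Guarantees

Neither the Hölder condition in Theorem 1(i) nor the asymptotic form of Theorem 1(ii) can simply be dropped.

**Theorem 3** *(i) No deterministic method using function values has error tending to zero for every continuous $f$.*

*(ii) For every integer $Q\ge8$ there are $L$ and $c>0$ such that, for every deterministic method and all small $\epsilon$,*

$$\sup\{N(\epsilon,f)\mid f\in F(2,8,0,L)\cup F(Q,Q,0,L)\}\ \ge\ c\,\epsilon^{-nQ/4}.$$

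The proofs are given in Subsections 5.4 and 5.5.

Each class in (ii) can be handled by itself in $O(\epsilon^{-3n})$ evaluations, uniformly in $f$, by its valid run. The new method has this order or better for every function in the union. Nevertheless the worst case exponent of the union grows without bound with $Q$. Gaps between uniform rates and rates for each fixed instance are also known in learning theory [6].

## 5 Test functions

The functions below use the classical device of hiding smooth bumps from the evaluation points (see [19]). In 5.1–5.3 this has to be done at infinitely many scales while (a), (b) and (c) are preserved.

A *cell* is an open cube with sides parallel to the axes. Its *core* is the concentric closed cube of half the width. In each dimension we fix a $C^\infty$ function $\psi$ with $0\le\psi\le1$, equal to $1$ for $\|x\|\le1/4$, and with support in $\|x\|<1/2$. For a cell $B$ with centre $v$ and width $h$ we put $\psi_B(x)=\psi((x-v)/h)$.

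**Lemma 4** *Let $0<h_{j+1}\le h_j/2\le 1/2$, and let $u_j\in C^\infty(D)$ satisfy $|\partial^\alpha u_j|\le C_0h_j^{s-|\alpha|}$ for $|\alpha|\le\kappa+1$. Assume that at each point at most one $u_j$ has a nonzero derivative of order $\kappa+1$. Then $\sum u_j$ converges in $C^\kappa(D)$ and satisfies (a) with a constant depending only on $n,s,C_0$.*

**Proof:** Convergence follows from $s>\kappa$. If $s=\kappa+1$, the derivatives of order $\kappa+1$ of all partial sums are bounded by $C_0$, which gives (a). If $s<\kappa+1$ and $t=\|x-y\|$, a derivative of order $\kappa$ changes between $x$ and $y$ by at most

$$C\sum_{h_j\le t}h_j^{s-\kappa}+Ct\sum_{h_j>t}h_j^{s-\kappa-1}\le Ct^{s-\kappa}.\qquad∎$$

We call a random choice *compatible* with an output $S$ if it occurs in some outcome, consistent with the choices being held fixed, for which $H(S,X^*)\le\epsilon_j$.

**Lemma 5** *Let $f$ be determined by random cells $B_0\supset B_1\supset\cdots$, where $B_0$ is fixed and, given $B_0,\dots,B_i$, the cell $B_{i+1}$ is uniformly distributed over at least four disjoint candidates. Assume that evaluations outside $B_i$ depend only on $B_0,\dots,B_i$. Assume also that, given $B_0,\dots,B_j$, at most a quarter of the candidates for $B_{j+1}$ are compatible with any one output. Then a deterministic method has error at most $\epsilon_j$ after $N\le j/8$ evaluations with probability at most $1/2$.*

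**Proof:** When $x$ is evaluated, reveal further cells one at a time until the last revealed cell does not contain $x$. The revealed cells determine the answer. Each new cell contains $x$ with conditional probability at most $1/4$, so an evaluation reveals at most $4/3$ cells on average. By Markov's inequality, $B_{j+1}$ is revealed with probability at most $1/4$.

Whether it is revealed is determined by $B_0,\dots,B_j$. If it is not, these cells also determine the output, and $B_{j+1}$ is compatible with that output with conditional probability at most $1/4$. ∎

### 5.1 Nested wells: case (A)

*Formula.* Choose an integer $b\ge32$ with $b^n>(2b)^m$. Generation $0$ consists of the interior of $D$, so it has $M_0=1$ cell of width $h_0=1$. Given generation $j$, with $M_j$ cells of width $h_j$, divide each core into $t_j^n$ equal subcells of width $h_{j+1}=h_j/(2t_j)$. Generation $j+1$ is formed as follows.

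- *Branching.* If $M_j<h_j^{-m}$, take $t_j=b$ and keep all subcells.
- *Hiding.* Otherwise take $t_j=\lceil bh_j^{1-q/s}\rceil$ and keep one subcell in each core, chosen uniformly and independently.

The numbers $M_j,h_j,t_j$ are not random. Branching multiplies $M_jh_j^m$ by $b^n/(2b)^m>1$, so hiding occurs infinitely often. We put

$$f=-\sum_{j\ge0}h_j^s\sum_{B\text{ in generation }j}\psi_B .$$

*Set of minimizers.* We have $f^*=-\sum h_j^s$, and $X^*$ consists of the points which lie in the closure of a cell of every generation. Each cell contains such a point.

The term of generation $j$ is constant on each of its cores, and these cores contain the supports of all later terms. So Lemma 4 gives (a).

In both kinds of step $h_{j+1}\ge h_j^{q/s}/(4b)$. If $x\notin X^*$, let $j$ be the last generation with a cell whose closure contains $x$. Then $d(x,X^*)\le h_j$ and $f(x)-f^*\ge h_{j+1}^s\ge(4b)^{-s}h_j^q$. This gives (b).

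By induction $M_{j+1}\le b^nh_j^{-m}$. For $h_{j+1}\le\rho\le h_j$, generation $j+1$ therefore provides the covering required in (c).

*Property (P).* Let $j$ be a hiding step, and put $T=t_j^n$ and $\epsilon_j=h_j/64$. Fix generation $j$, one of its cells $B$, and an output $S$. If $H(S,X^*)\le\epsilon_j$, then $S$ has a point within $\epsilon_j$ of the core of $B$. Fix one such point $z$. Points outside $B$ are at least $h_j/4$ from the core, so $z$ is within $\epsilon_j$ of $X^*\cap B$, and hence of the chosen subcell. The number of compatible subcells of $B$ is thus at most

$$(2\epsilon_j/h_{j+1}+2)^n=(t_j/16+2)^n\le T/8.\tag{10}$$

If $q=s$ and $m=0$, all steps are hiding steps, each generation has one cell, and $h_j=(2b)^{-j}$. Lemma 5 and (10) then give (P).

In the other cases, condition on all choices except those of step $j$, recording each later choice by its position relative to the parent cell. When a point in a subcell of step $j$ is evaluated, tell the method whether this subcell is the chosen one. This information determines the answer. Given the history, a chosen subcell which has not been hit is uniformly distributed over the uninspected subcells of its core.

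Call a cell of generation $j$ *settled* if its chosen subcell has been hit, or if at least $T/2$ of its subcells have been inspected. An evaluation in an unsettled cell is a hit with conditional probability at most $2/T$. In $N$ evaluations at most $2N/T$ cells are settled in the second way. So the expected number of settled cells is at most $4N/T$.

If $N\le M_jT/16$, all cells are therefore settled with probability at most $1/4$. If some cell is unsettled, (10) bounds the conditional probability of error at most $\epsilon_j$ by $(T/8)/(T/2)=1/4$. Since $M_jT\ge h_j^{-m-n(q/s-1)}$, this proves (P).

### 5.2 A shifted quadratic: case (B)

*Formula.* Let $\nu=\lceil s\rceil\ge3$, let $h_0$ be a small constant, and put $h_{j+1}=h_j^\nu$. Let $v_0$ be the centre of $D$ and

$$v_{j+1}=v_j+2\xi_jh_{j+1}(1,0,\dots,0),$$

where the $\xi_j$ are independent and uniform on $\{1,2,3,4\}$. Let $B_j$ have centre $v_j$ and width $h_j$. For small $h_0$, $B_{j+1}$ lies in the core of $B_j$. We put

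$$f(x)=\tfrac12|x-v_0|^2-\sum_{j\ge0}(v_{j+1}-v_j)^T(x-v_j)\,\psi_{B_j}(x).$$

*Set of minimizers.* A derivative of order $|\alpha|\le\nu$ of term $j$ is bounded by $Ch_{j+1}h_j^{1-|\alpha|}\le Ch_j$. So the series converges in $C^\nu$ and (a) holds. For small $h_0$, all eigenvalues of the Hessian of $f$ are at least $1/2$.

On the core of $B_j$, the formula truncated after term $j$ equals $\frac12|x-v_{j+1}|^2$ plus a constant. Hence the gradient of $f$ vanishes at $v=\lim v_j$. Thus $X^*=\{v\}$ and $f(x)-f^*\ge|x-v|^2/4\ge\|x-v\|^q/4$, which gives (b) and (c).

*Property (P).* Put $\epsilon_j=h_{j+1}/3$. The four candidates for $B_{j+1}$ are at least $h_{j+1}$ apart, so at most one is compatible with a given output. Outside $B_j$, evaluations depend only on $v_0,\dots,v_j$. Since $h_j=h_0^{\nu^j}$, we have $j\ge c\log\log(1/\epsilon_j)$ for large $j$, and Lemma 5 gives (P).

### 5.3 A bent valley: case (C)

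*Formula.* After a translation, write $x=(z,y,w)$ with $z\in[0,1]^m$, $y\in[-\frac12,\frac12]$ and $w\in[-\frac12,\frac12]^{n-m-1}$. Put $h_j=4^{-j}$ and $a_j=h_j^{(s-1)/(q-1)}$. Choose $j_0\ge1$ such that

$$2q\,a_j^{q-1}\le(h_j/4)^{q-1}\qquad\text{for } j\ge j_0.\tag{11}$$

In particular $a_j\le h_j/4$. For $j=j_0,j_0+1,\dots$ choose a grid cell $B_j\subset[0,1]^m$ of width $h_j$, uniformly among those disjoint from the earlier choices. The grids are nested and the earlier cells have total volume at most $1/3$, so there are at least $h_j^{-m}/2$ candidates. With $\varphi_j=a_j\psi_{B_j}$ we put

$$f=y^q+|w|^2+\sum_{j\ge j_0}\psi(y/h_j)\left[(q-1)\varphi_j(z)^q-q\,\varphi_j(z)^{q-1}y\right].$$

*Set of minimizers.* The terms of the sum have disjoint supports, and $a_j^q\le a_j^{q-1}h_j=h_j^s$. Lemma 4 gives (a).

For real $a$ and $y\ne a$, Taylor's formula gives

$$y^q-qa^{q-1}y+(q-1)a^q=q(q-1)(y-a)^q\int_0^1(1-\tau)\Big(\tau+\frac a{y-a}\Big)^{q-2}d\tau\ \ge\ c(y-a)^q,\tag{12}$$

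because the integral is an everywhere positive polynomial in the single variable $a/(y-a)$.

Let $\varphi=\sum\varphi_j$. We claim that $f\ge c(y-\varphi(z))^q+|w|^2$. This is clear if $z$ lies in no $B_j$. If $z\in B_j$ and $|y|\le h_j/4$, it follows from (12). If $z\in B_j$ and $|y|>h_j/4$, then (11) gives $f-|w|^2\ge y^q/2$, while $|y-\varphi(z)|\le2|y|$.

Since $f$ vanishes on the graph $\{y=\varphi(z),\ w=0\}$, this graph is $X^*$ and (b) holds. The Lipschitz constant of $\varphi$ is at most $C$, which gives (c).

*Property (P).* Put $\epsilon_j=a_j/3$ and condition on the cells preceding $B_j$. Consider two outcomes with different cells $B_j$, and let $v$ be the centre of the first. The point $(v,a_j,0)$ lies on the first graph. The second graph has height at most $a_j/4$ over that cell, and its other points are at least $h_j/2$ away. So the graphs have Hausdorff distance at least $3a_j/4>2\epsilon_j$, and at most one $B_j$ is compatible with a given output.

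Apply the method for $N$ evaluations to the function obtained by omitting all terms from $j$ on, and let $S$ be its output. The probability that some $B_i$, $i\ge j$, contains the $z$-part of one of these evaluation points is at most $2N\sum_{i\ge j}h_i^m\le3Nh_j^m$. If this does not happen, the method also returns $S$ for $f$. So the probability of error at most $\epsilon_j$ is at most $(3N+2)h_j^m$. This is at most $1/2$ for $N\le h_j^{-m}/12$ and large $j$. Since $h_j^{-m}=a_j^{-m(q-1)/(s-1)}$, (P) follows.

### 5.4 Alternating spikes: Theorem 3(i)

Suppose that a method converges for all continuous functions. Let $U_j=\{x\in D\mid x_1\le1/3\}$ for even $j$ and $U_j=\{x\in D\mid x_1\ge2/3\}$ for odd $j$. We construct continuous functions $f_j$, each with a unique minimizer lying in $U_j$ and with $\min_{U_{j+1}}f_j<f_j^*+2^{-j}$. We start from $f_0(x)=\|x\|/2$.

Given $f_j$, choose $N_j$, larger than its predecessors, such that the error on $f_j$ after $N_j$ evaluations is below $1/10$. Choose a closed ball in $U_{j+1}$, with centre $v$ and positive radius, which avoids these evaluation points and on which $f_j<f_j^*+2^{-j}$. Put

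$$f_{j+1}(x)=\min\{f_j(x),\ f_j^*-2^{-j-2}+\lambda\|x-v\|\},$$

with $\lambda$ so large that $f_{j+1}=f_j$ outside the ball. Then $f_{j+1}$ has the required properties, and $|f_{j+1}-f_j|\le2^{1-j}$.

The limit $f$ is continuous and agrees with $f_j$ at its first $N_j$ evaluation points. The output for $f$ after $N_j$ evaluations therefore lies within $1/10$ of $U_j$ for every $j$. Thus the outputs do not converge, a contradiction. ∎

### 5.5 Twin wells: Theorem 3(ii)

*Formula.* Let $\eta=3\epsilon$ be small and put $\delta=\eta^Q$. Let $a$ be the centre of $D$ and $a'=a+(\eta,0,\dots,0)$. We put

$$f(x)=|x-a|^4|x-a'|^4+\delta\,\psi((x-a')/\eta).$$

The derivatives of order at most $Q$ are bounded independently of $\eta$, and $X^*=\{a\}$. If $\|x-a'\|\le\eta/4$, then $f(x)\ge\delta\ge c\|x-a\|^Q$. Otherwise $\|x-a\|\le5\|x-a'\|$, so

$$f(x)\ge5^{-4}\|x-a\|^8.\tag{13}$$

Hence $f\in F(Q,Q,0,L)$ with $L$ independent of $\eta$.

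The cube with centre $a'$ and width $\delta^{1/4}$ lies in $\{\|x-a'\|\le\eta/4\}$. It contains $M=\lfloor\delta^{-1/4}\rfloor^n$ disjoint cells of width $h=\delta^{1/2}$. One of them, $B$ with centre $v$, contains none of the first $M-1$ points evaluated for $f$. We put

$$\tilde f(x)=(1-\psi_B(x))f(x)+\psi_B(x)|x-v|^2 .$$

*Set of minimizers.* The function $\tilde f$ is nonnegative and vanishes exactly at $a$ and $v$. On $B$, both $f$ and $|x-v|^2$ are $O(h^2)$, their gradients are $O(h)$, and their second derivatives are bounded. So the second derivatives of $\tilde f$ are bounded independently of $\eta$.

Growth of order $8$ is checked in three regions.

- On $B$ we have $\tilde f\ge\min\{\delta,|x-v|^2\}\ge\|x-v\|^8$.
- If $x\notin B$ and $\|x-a'\|\le\eta/4$, then $\tilde f\ge\|x-a'\|^8+\delta\ge c\|x-v\|^8$, because $\|v-a'\|^8\le\delta$.
- Elsewhere $\tilde f=f$ and (13) applies.

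Hence $\tilde f\in F(2,8,0,L)$ for a suitable $L$ independent of $\eta$.

After $M-1$ evaluations the method has the same output for $f$ and $\tilde f$. Their sets of minimizers have Hausdorff distance at least $3\eta/4>2\epsilon$, so the error exceeds $\epsilon$ for one of them. Thus $\max\{N(\epsilon,f),N(\epsilon,\tilde f)\}\ge M\ge c\,\epsilon^{-nQ/4}$. ∎
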